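\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Limits of Covariance Estimation in Nonsmooth Stochastic Approximation without the Verdier Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

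\begin{document}
\maketitle

\begin{abstract}
Guarantees for online inference in nonsmooth stochastic approximation (SA) rely on strong $(a)$-regularity, also called the Verdier condition: away from the active manifold, the tangential part of the operator changes by $O(\mathrm{dist})$. We determine what happens when this is relaxed to $O(\mathrm{dist}^\theta)$. For monotone problems the exponent $\theta=1/2$ is automatic, so it amounts to dropping the condition. For stepsizes of order $k^{-\alpha}$, Gaussian noise, and a flat active manifold of codimension $m$, we find the minimax rate for estimating the limiting covariance from $n$ iterates, for every $\theta\in[1/2,1]$. At $\theta=1/2$ it is $n^{-(1-\alpha)/(2m+2)}$, whereas the smooth rate is $n^{-(1-\alpha)/2}$. Thus, without the condition, the rate $n^{-1/8+\eps}$ of Jiang et al.\ is the best possible in codimension one and is unattainable in every higher codimension. For strongly convex minimization we prove a lower bound of order $n^{-1/m}$ that survives exact Hessian access, and one of order $1/\log n$ when the noise is tangential. Finally, asymptotic normality holds throughout the class if and only if $\theta>1/(2\alpha)$. For every admissible tuning, it fails, and the batch-means estimator diverges, on a fixed strongly convex, semialgebraic, partly smooth function of two variables.
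\end{abstract}

\section{Introduction}\label{sec:intro}

Averaged stochastic gradient descent (SGD) is asymptotically normal on smooth, strongly convex problems \cite{pj}. Davis, Drusvyatskiy and Jiang \cite{ddj} carried this theorem over to nonsmooth inclusions $0\in F(x)$ whose solution $x^\star$ lies on an active manifold $\cM$, along which $F$ is smooth. A basic method covered by their theory is the stochastic forward algorithm
\begin{equation}\label{eq:sa}
x_{k+1}=x_k-\eta_{k+1}g_{k+1},\qquad g_{k+1}=s(x_k)+\nu_{k+1},\qquad \eta_k=\eta_1k^{-\alpha},
\end{equation}
where $s$ is a measurable selection of $F$, $\nu_k$ is noise, $\eta_1>0$, and $\alpha\in(1/2,1)$. For $F=\partial f$ it is the stochastic subgradient method. The average $\bar x_n=n^{-1}\sum_{k=1}^nx_k$ satisfies
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar x_n-x^\star)\xrightarrow{D}N(0,\Sigma),
\end{equation}
where $\Sigma$ is determined by the noise and by the Jacobian of $F$ along $\cM$.

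Confidence sets based on \eqref{eq:clt} need an estimate of $\Sigma$. Jiang, Roy, Balasubramanian, Davis, Drusvyatskiy and Na \cite{src} showed that the online batch-means estimator of \cite{zcw} provides one. Fix $C_0\ge1$ and $\beta>1/(1-\alpha)$, and let $a_1=1$ and $a_j=\lfloor C_0j^\beta\rfloor$ for $j\ge2$. For $i\in[a_j,a_{j+1})$ put $t_i=a_j$ and $l_i=i-t_i+1$. The estimator is
\begin{equation}\label{eq:bm}
\hat\Sigma_n=\frac{\sum_{i=1}^nV_iV_i^\top}{\sum_{i=1}^nl_i},\qquad V_i=\sum_{k=t_i}^ix_k-l_i\bar x_n .
\end{equation}
With $\beta=2/(1-\alpha)$, the error bound of \cite{src} has order $n^{-(1-\alpha)/4}$ up to logarithms, which is $n^{-1/8+\eps}$ for $\alpha$ near $1/2$. The exponent is the one proved in \cite{zcw} for smooth problems, and it does not depend on the dimension.

More is now known in the smooth case. Wei, Zhu, Lyu and Wu \cite{wei} improve batch means by debiasing, and \cite{guan} treats Riemannian SGD. Ni and Huo \cite{nh} identify $n^{-(1-\alpha)/2}$ as the minimax rate for estimating $\Sigma$ from an SGD trajectory. They use two nearby quadratics for the lower bound and a regression of increments on iterates for the upper bound. Belomestny, Naumov and Samsonov \cite{bns} give a scalar version of that lower bound. We know of no stronger lower bound that exploits nonsmoothness.

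The agreement between the smooth and nonsmooth theories rests on one geometric hypothesis. The matrix $\Sigma$ describes $F$ \emph{on} $\cM$, but the iterates \eqref{eq:sa} typically never touch $\cM$. The link is the \emph{tangent comparison} condition \cite[Assumption 3.3(1)]{src}: the tangential parts of $F$ at $x$ and at its projection onto $\cM$ differ by $O(\mathrm{dist}(x,\cM))$. This is the algorithmic form of strong $(a)$-regularity, or the Verdier condition, which entered optimization through \cite{bhs,active}. It holds for nonlinear programs and for generic semialgebraic problems. It does not follow from convexity or from the existence of an active manifold, and genericity gives no bound on its constant. We ask how far it can be weakened.

\paragraph{Main Contribution.}
We replace $\mathrm{dist}$ by $\mathrm{dist}^\theta$ in the tangent comparison and keep the other hypotheses of \cite{src}. For monotone maps, $\theta=1/2$ always holds. Let $m$ be the codimension of $\cM$.
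\begin{enumerate}
\item \emph{The minimax rate.} Under nondegenerate Gaussian noise, the minimax risk for estimating $\Sigma$ from the iterates has exact order $n^{-\rho}$ (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:rho}
\rho=\frac{1-\alpha}{2}-\frac{m\,(1-2\alpha\theta)_+}{2(2\theta+m)} .
\end{equation}
At $\theta=1/2$ this gives $\rho=(1-\alpha)/(2m+2)$. Nonsmooth covariance estimation is then polynomially harder than smooth covariance estimation, and the exponent tends to zero as the codimension grows.

\item \emph{Convex problems.} For strongly convex minimization without tangent comparison, no estimator beats $n^{-1/m}$, even if it is given all derivatives of the objective at every iterate. If the noise is tangential, which \cite{src} permits, no estimator beats $1/\log n$, already in the plane (Theorem~\ref{thm:convex}).

\item \emph{Thresholds for averaging and batch means.} Both \eqref{eq:clt} and the rate of \cite{src} persist when $2\alpha\theta>1$, and $\hat\Sigma_n$ stays consistent when $2\alpha\theta>1-1/\beta$. An explicit strongly convex, partly smooth function shows that the thresholds for \eqref{eq:clt} and for consistency are both sharp (Theorem~\ref{thm:threshold}). In particular, strong $(a)$-regularity cannot be removed from \cite{ddj} or \cite{src}, and no exponent $\theta<1$ yields \eqref{eq:clt} for all $\alpha$.
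\end{enumerate}
We work with a flat manifold that is known to the estimator and with additive Gaussian noise. These choices strengthen the lower bounds. They restrict the upper bounds, whose role is to show that the rate \eqref{eq:rho} and the two thresholds are sharp.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} defines the problem class and states the minimax theorem. Section~\ref{sec:convex} treats convex problems, Section~\ref{sec:threshold} treats averaging and batch means, and Section~\ref{sec:end} lists open questions. The theorems are proved in the appendix.

\section{Notations and preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\R^d=\R^r\times\R^m$ with $r,m\ge1$, and set $\cM=\R^r\times\{0\}$. Points are split as $x=(u,w)$ and other vectors as $v=(v^u,v^w)$, so that $\mathrm{dist}(x,\cM)=\|w\|$. The first coordinate of $u$ is denoted by $\xi$, and $\mathbf e$ is the first basis vector of $\R^r$. Norms are Euclidean for vectors and spectral for matrices. The closed unit ball is $\mathbb B$, and $B_h(x)=x+h\mathbb B$. The initial point $x_0$ is fixed and deterministic. We let $\cF_k=\sigma(\nu_1,\dots,\nu_k)$ and $\E_k=\E[\,\cdot\mid\cF_k]$.

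Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $r,m,\alpha,\eta_1,x_0$, on the class parameters $L,\theta$ below, and on other parameters fixed in a statement. They never depend on the iteration count or on the problem within the class.

\paragraph{Nonsmooth analysis.}
A map $F\colon\R^d\rightrightarrows\R^d$ is \emph{$\gamma$-strongly monotone} if $\ip{v-v',x-x'}\ge\gamma\|x-x'\|^2$ whenever $v\in F(x)$ and $v'\in F(x')$. A finite convex function $f$ is \emph{partly smooth} along $\cM$ \cite{lewis} if $f|_\cM$ is smooth, $\partial f$ is continuous relative to $\cM$, and the affine hull of $\partial f(x)$ is a translate of $\cM^\perp$ for $x\in\cM$.

\section{Assumptions and main results}\label{sec:main}

Fix $L\ge4$. The first two assumptions describe a strongly monotone problem with a nondegenerate active manifold.

\begin{assumption}[Monotonicity and growth]\label{as:mono}
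The map $F$ has nonempty values, is $L^{-1}$-strongly monotone, and has a zero $x^\star=(u^\star,0)$ with $\|x^\star\|\le L$. Every $v\in F(x)$ satisfies $\|v\|\le L(1+\|x-x^\star\|)$.
\end{assumption}

\begin{assumption}[Active manifold]\label{as:active}
There is a $C^1$ map $F_\cM\colon B_1(u^\star)\to\R^r$ such that $F_\cM$ and $\nabla F_\cM$ are $L$-Lipschitz and
\[
\{F_\cM(u)\}\times L^{-1}\mathbb B\ \subset\ F(u,0)\ \subset\ \{F_\cM(u)\}\times\R^m\qquad\text{for all }u\in B_1(u^\star).
\]
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The $\nu_k$ are i.i.d.\ $N(0,\Gamma)$ with $L^{-1}I\preceq\Gamma\preceq LI$.
\end{assumption}

Let $H=\nabla F_\cM(u^\star)$ and $S=\mathrm{Cov}(\nu_1^u)$. Strong monotonicity gives $\|H^{-1}\|\le L$. The target is
\[
\Sigma=\diag(H^{-1}SH^{-\top},0).
\]
For small $v$, the unique solution of $v\in F(x)$ is $(F_\cM^{-1}(v^u),0)$. By the delta method, $\Sigma$ is therefore the limiting covariance of the sample average approximation, whether or not tangent comparison holds.

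Let $v\in F(x)$. If $w\ne0$, compare $v$ with the elements of $F(x^\star)$ and of $F(u,0)$ whose normal part is $w/(L\|w\|)$. Strong monotonicity gives
\begin{align}
L\ip{v,x-x^\star}&\ge\|x-x^\star\|^2+\|w\|&&\text{for all }x,\label{eq:aim1}\\
L\ip{v^w,w}&\ge\|w\|^2+\|w\|&&\text{if }u\in B_1(u^\star).\label{eq:aim2}
\end{align}
Both are immediate if $w=0$. These are the two aiming conditions of \cite{src}. Together with the moment bounds of Lemma~\ref{lem:mom}, they show that Assumptions~\ref{as:mono}--\ref{as:noise} imply every hypothesis of \cite{src} except tangent comparison. That hypothesis is the case $\theta=1$ of the next one.

\begin{assumption}[H\"older tangent comparison]\label{as:holder}
For all $x\in B_{1/2}(x^\star)$ and $v\in F(x)$, we have $\|v^u-F_\cM(u)\|\le L\|w\|^\theta$.
\end{assumption}

For $\theta\in[1/2,1]$, let $\cP_L(\theta)$ be the set of problems $(F,s,\Gamma)$ satisfying Assumptions~\ref{as:mono}--\ref{as:holder}. A square-root argument in the spirit of \cite{br} explains the lower end of this range.

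\begin{proposition}\label{prop:half}
Every problem satisfying Assumptions~\ref{as:mono}--\ref{as:noise} belongs to $\cP_{4L}(1/2)$.
\end{proposition}
\begin{proof}
Let $x\in B_{1/2}(x^\star)$ with $w\neq0$, let $v\in F(x)$, and let $a\in\R^r$ be a unit vector. Put $h=\|w\|^{1/2}/2$. Monotonicity against $(F_\cM(u+ha),0)\in F(u+ha,0)$ gives
\[
h\ip{v^u-F_\cM(u+ha),a}\le\ip{v^w,w}\le\tfrac32L\|w\|.
\]
Hence $\ip{v^u-F_\cM(u),a}\le Lh+3L\|w\|/(2h)\le4L\|w\|^{1/2}$.
\end{proof}

The estimator that matches our lower bound is the trajectory regression of \cite{nh}, restricted to the steps that land unusually close to $\cM$. Define the bandwidth
\[
\eps_n=n^{-(1-2\alpha\theta)_+/(2\theta+m)} .
\]
Let $N$ be the largest power of two with $2N+1\le n$. The vectors $g_k=(x_{k-1}-x_k)/\eta_k$ are observed. Set $I_k=\one\{\|w_{k+1}\|\le\eps_N\eta_N\}$ and
\begin{equation}\label{eq:est}
(\tilde b,\tilde H)\in\argmin_{b\in\R^r,\,A\in\R^{r\times r}}\sum_{k=N}^{2N-1}I_k\|g^u_{k+2}-b-Au_k\|^2,\qquad
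\tilde S=\frac1N\sum_{k=N}^{2N-1}g^u_{k+1}(g^u_{k+1})^\top .
\end{equation}
Let $\tilde\Sigma_n=\diag(\tilde H^{-1}\tilde S\tilde H^{-\top},0)$ if the minimizer is unique and all singular values of $\tilde H$ are at least $1/(2L)$. Otherwise let $\tilde\Sigma_n=0$. Only running sums over dyadic windows are needed, so the estimator is online and uses $O(d+r^2)$ memory. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\theta\in[1/2,1]$ and let $\rho$ be given by \eqref{eq:rho}. For all sufficiently large $n$,
\[
\inf_{T}\ \sup_{\cP_L(\theta)}\ \E\|T(x_0,\dots,x_n)-\Sigma\|\ \asymp\ n^{-\rho},
\]
where the infimum is over all measurable maps. The upper bound is attained by $\tilde\Sigma_n$. The lower bound holds already for two problems with $x^\star=0$, $\Gamma=I$ and $F(x)=A(x)+\{0\}\times\partial\|w\|$, where $A$ is $C^\infty$.
\end{theorem}

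\begin{remark}
By Proposition~\ref{prop:half}, the minimax rate under Assumptions~\ref{as:mono}--\ref{as:noise} alone is $n^{-(1-\alpha)/(2m+2)}$. As $\alpha\downarrow1/2$, the exponent tends to $1/8$, $1/12$, $1/16$ for $m=1,2,3$. The smooth rate $n^{-(1-\alpha)/2}$ is attainable exactly when $\theta\ge1/(2\alpha)$.
\end{remark}

\begin{remark}
Since $A$ is smooth, each of the two hard problems satisfies \emph{all} hypotheses of \cite{src} and obeys \eqref{eq:clt}. Only the constant in the linear tangent comparison depends on $n$. There is thus no conflict with \cite{src}. The theorem shows that, for $m\ge2$, a bound of order $n^{-(1-\alpha)/4}$ must involve this constant, whatever the estimator.
\end{remark}

\paragraph{Proof ideas.}
At stepsize $\eta$, the iterates fluctuate at scale $\sqrt\eta$ along $\cM$ and at scale $\eta$ across it. Changing $H$ by $\delta$ changes the tangential drift by about $\delta\sqrt\eta$. Assumption~\ref{as:holder} allows this change to be confined to the tube $\|w\|\lesssim\eps\eta$ if $\delta\sqrt\eta\lesssim(\eps\eta)^\theta$. Only a fraction $\eps^m$ of the iterates enter the tube, so the change is undetectable if $n\eps^m\delta^2\eta\lesssim1$. Balancing the two constraints gives \eqref{eq:rho}.

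Each direction has one obstacle. In the lower bound, the steep cutoff destroys monotonicity. We restore it with a steep normal term that is the same in both problems and so carries no information. In the upper bound, the regression needs a well-conditioned design. At $\theta=1/2$, however, the tangential error is as large as the drift, so the projected (``shadow'') sequence of \cite{ddj,src} cannot be linearized. We use its quadratic variation instead.

\section{Convex problems with exact local information}\label{sec:convex}

The hard maps in Theorem~\ref{thm:main} are not subdifferentials. The next family shows that the codimension is also an obstacle in convex minimization.

\begin{example}[A hidden cusp]\label{ex:cusp}
For $\delta\in[0,1]$, let
\[
f_\delta(x)=\tfrac12\|x\|^2+\tfrac12\|w\|+\tfrac12\max\{\|w\|,\delta\xi^2\}.
\]
This function is semialgebraic and $1$-strongly convex, with minimizer $0$. Its subgradients have norm at most $2(1+\|x\|)$. The set $\partial f_\delta(u,0)$ equals $\{u+\delta\xi\mathbf e\}\times\frac12\mathbb B$ if $\delta\xi\ne0$, and $\{u\}\times\mathbb B$ otherwise. Thus $\partial f_\delta$ satisfies Assumptions~\ref{as:mono} and~\ref{as:active} with $H=I+\delta\mathbf e\mathbf e^\top$. The tangential error is at most $\delta|\xi|\one\{\delta\xi^2\le\|w\|\}\le\|w\|^{1/2}$, so Assumption~\ref{as:holder} holds with $\theta=1/2$.
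\end{example}

Lewis and Pirani \cite[Example 4.7]{lp} use a convex function with a similar cusp to produce small Goldstein subgradients. Here the cusp hides the Hessian along $\cM$. Call an estimator \emph{local} if it depends only on $x_0,\dots,x_n$ and on the germs of the objective at these points. Local estimators may use exact values, gradients and Hessians at the iterates, so they include plug-in estimators built from these.

\begin{theorem}\label{thm:convex}
Run \eqref{eq:sa} on $F=\partial f_\delta$ with i.i.d.\ $N(0,\Gamma)$ noise and $w_0\neq0$. For all sufficiently large $n$, every local estimator $T$ satisfies the following.
\begin{enumerate}
\item If $\Gamma=I$, then $\sup_{\delta\in[0,1]}\E\|T-\Sigma\|\gtrsim n^{-1/m}$.
\item If $\Gamma=\diag(I_r,0)$, $\eta_1<1$, and $\|w_0\|$ avoids a countable set determined by the stepsizes, then $\sup_{\delta\in[0,1]}\E\|T-\Sigma\|\gtrsim1/\log n$.
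\end{enumerate}
\end{theorem}

The first bound is slower than $n^{-1/8}$ once $m\ge9$. The noise in the second violates Assumption~\ref{as:noise}, but it satisfies every noise condition of \cite{src}. Under those conditions alone, removing tangent comparison leaves no uniform polynomial rate, even for $d=2$. The proof, in Appendix~\ref{app:convex}, shows that $w_k/\eta_k$ settles on a two-cycle that steps over the cusp. Cycles of rescaled subgradient iterates were used in \cite{lihu,li} to obtain convergence to nonminimizers.

\section{Sharp thresholds for averaging and batch means}\label{sec:threshold}

The hard problems above depend on $n$. For the average $\bar x_n$ and the estimator \eqref{eq:bm}, a fixed problem is enough.

\begin{example}[A partly smooth counterexample]\label{ex:fixed}
Let $r=m=1$ and $\theta\in(1/2,1]$. For a small constant $\kappa=\kappa(\theta)>0$, define
\begin{equation}\label{eq:fixed}
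f(u,w)=\frac{u^2+w^2}{2}+|w|+|w|^{\theta+1/2}\Big(1+\frac{\kappa u}{\sqrt{u^2+|w|+w^2}}\Big),\qquad f(0,0)=0 .
\end{equation}
By Lemma~\ref{lem:fixed}, $f$ is a $C^1$ strongly convex function plus the penalty $|w|$. Since $f(u,0)=u^2/2$ and $\partial f(u,0)=\{u\}\times[-1,1]$, it is partly smooth along $\cM$, and $0$ lies in the relative interior of $\partial f(0)$. It is semialgebraic when $\theta$ is rational. With $\Gamma=I$, the problem lies in $\cP_L(\theta)$ and $\Sigma=\diag(1,0)$.
\end{example}

\begin{theorem}\label{thm:threshold}
Let $\theta\in(1/2,1]$ and $\beta>1/(1-\alpha)$.
\begin{enumerate}
\item Consider any problem in $\cP_L(\theta)$. If $2\alpha\theta>1$, then \eqref{eq:clt} holds. If $2\alpha\theta>1-1/\beta$, then for every $\lambda$ with $1-1/\beta<2\lambda<2\alpha\theta$,
\begin{equation}\label{eq:bmrate}
\E\|\hat\Sigma_n-\Sigma\|\lesssim n^{-1/(2\beta)}+n^{-(1-\alpha-1/\beta)/2}+n^{(1-1/\beta)/2-\lambda}.
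\end{equation}
\item Consider Example~\ref{ex:fixed}. If $2\alpha\theta\le1$, then \eqref{eq:clt} fails, and if $2\alpha\theta<1$, then $\sqrt n\,\bar u_n\to-\infty$ in probability. If $2\alpha\theta<1-1/\beta$, then with probability tending to one,
\[
(\hat\Sigma_n)_{11}\ge c\,n^{1-1/\beta-2\alpha\theta}\longrightarrow\infty .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. When $2\alpha\theta>1$, taking $\lambda=1/2$ and $\beta=2/(1-\alpha)$ in \eqref{eq:bmrate} gives the rate $n^{-(1-\alpha)/4}$ of \cite{src}. In the other direction, $1-1/\beta>\alpha$ for every admissible pair $(\alpha,\beta)$. Hence there is always a rational $\theta>1/2$ for which both $\sqrt n\,\bar x_n$ and $\hat\Sigma_n$ diverge.

Averaging is known to lose its $\sqrt n$ rate on smooth problems whose Hessian has a sharp spike at the minimizer \cite[Theorem 2]{root}. The mechanism in Example~\ref{ex:fixed} is different. The objective is exactly quadratic on $\cM$ and the solution map is locally linear. The bias comes entirely from the oscillation of the iterates across $\cM$.

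\section{Conclusion and future work}\label{sec:end}

In the model studied here, the exponent in the tangent comparison condition can be lowered from $1$ to any $\theta>1/(2\alpha)$ at no cost. Below $1/(2\alpha)$, averaging loses its $\sqrt n$ rate, and every covariance estimator pays a polynomial price that grows with the codimension of the active manifold.

Several questions remain open. We have not determined the minimax rate for the convex subclass. Under Assumption~\ref{as:noise} with $\theta=1/2$, it lies between $\max\{n^{-1/m},n^{-(1-\alpha)/2}\}$ and $n^{-(1-\alpha)/(2m+2)}$. Our upper bounds do not cover curved or unknown manifolds, or unknown $\theta$, and Theorem~\ref{thm:threshold} leaves out the boundary case $2\alpha\theta=1-1/\beta$. Finally, our lower bounds concern the forward algorithm. Proximal methods can land on $\cM$ exactly and may behave better.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

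We first collect facts used throughout the appendix. The estimators $\hat\Sigma_n$ and $\tilde\Sigma_n$ are invariant under translations along $\cM$, so we take $x^\star=0$. The translated initial point is bounded uniformly over the class. Define the tangential error $e_k=s^u(x_k)-Hu_k$. For problems in $\cP_L(\theta)$,
\begin{equation}\label{eq:err}
\|e_k\|\lesssim\|w_k\|^\theta+\|x_k\|^2,\qquad \|s^u(x_k)\|^2\lesssim\|x_k\|^2+\|w_k\|.
\end{equation}
For $\|x_k\|\le1/2$ this follows from Assumptions~\ref{as:active} and~\ref{as:holder} and $2\theta\ge1$. Otherwise it follows from linear growth.

If $\Gamma=I$ and $k\ge1$, then given $\cF_{k-1}$ and $u_k$, the vector $w_k$ is Gaussian with covariance $\eta_k^2I$. Hence, for any $R\ge0$ that is a function of $u_k$,
\begin{equation}\label{eq:small}
\PP(\|w_k\|\le R\mid\cF_{k-1},u_k)\le(R/\eta_k)^m .
\end{equation}
Finally, direct calculation shows that $0<\rho\le(1-\alpha)/2$ and
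\begin{equation}\label{eq:balance}
n^{1-\alpha}\eps_n^m=n^{2\rho},\qquad \eps_n^\theta\,n^{-\alpha(\theta-1/2)}\le n^{-\rho},
\end{equation}
with equality in the second relation when $2\alpha\theta\le1$.

\subsection{Lower bound}

Suppose first that $2\alpha\theta\le1$. Put $\tau=n^{-\alpha}$, $\eps=\eps_n/16$ and $\delta=c_0n^{-\rho}$, where $c_0\le1/128$ is chosen below. By \eqref{eq:balance},
\begin{equation}\label{eq:param}
\eps\le1/16,\qquad \delta\le\eps^\theta\tau^{\theta-1/2}/8\le\sqrt\eps/8 .
\end{equation}
Let $\varphi\colon\R^m\to[0,1]$ be a $C^\infty$ function supported in $\mathbb B$, with $\varphi(0)=1$ and $\|\nabla\varphi\|\le2$. Let
\[
\psi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad R=R(\xi)=\eps(\tau+\xi^2).
\]
For $j\in\{0,1\}$ define
\[
A_j(u,w)=\big(u+j\delta\xi\,\varphi(w/R)\,\mathbf e,\ \ w+\psi(w/R)\big),\qquad F_j(x)=A_j(x)+\{0\}\times\partial\|w\| .
\]
Both problems use $\Gamma=I$ and the same selection of $\partial\|w\|$.

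\medskip\noindent\textbf{Strong monotonicity.}
Write $y=w/R$. The matrix $\nabla\psi(y)$ is symmetric with least eigenvalue $(1+\|y\|^2)^{-3/2}$, and $\ip{y,\nabla\psi(y)y}\le1$. Fix $h=(a,b)\in\R^r\times\R^m$, and put $a'=\ip{a,\mathbf e}$ and $Q=\ip{b,\nabla\psi(y)b}/R\ge0$. Then
\begin{align*}
\ip{h,\nabla A_j(x)h}={}&\|h\|^2+Q+j\delta\varphi(y)a'^2\\
&-\underbrace{j\delta\frac{\xi R'}{R}\ip{\nabla\varphi(y),y}a'^2}_{\rm I}
+\underbrace{j\delta\frac{\xi}{R}\ip{\nabla\varphi(y),b}a'}_{\rm II}
-\underbrace{\frac{R'}{R}\ip{b,\nabla\psi(y)y}a'}_{\rm III}.
\end{align*}
We bound the last three terms using \eqref{eq:param}.
\begin{itemize}
\item Since $|\xi R'|\le2R$, we have $|{\rm I}|\le4\delta a'^2\le a'^2/8$.
\item Term II vanishes unless $\|y\|\le1$, and then $\|b\|^2\le4RQ$. Since $\xi^2\le R/\eps$, we get $|{\rm II}|\le4\delta\eps^{-1/2}|a'|\sqrt Q\le|a'|\sqrt Q/2$.
\item Since $R'^2\le4\eps R$, the Cauchy--Schwarz inequality for the form $\nabla\psi(y)$ gives $|{\rm III}|\le2\sqrt\eps\,|a'|\sqrt Q\le|a'|\sqrt Q/2$.
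\end{itemize}
As $|a'|\sqrt Q\le Q+a'^2/4$, we conclude that $\ip{h,\nabla A_j(x)h}\ge\|h\|^2/2$. So $F_j$ is $\frac12$-strongly monotone.

\medskip\noindent\textbf{The other assumptions.}
Elements of $F_j(x)$ have norm at most $2(1+\|x\|)$, and $F_j(u,0)=\{u+j\delta\xi\mathbf e\}\times\mathbb B$. This gives Assumptions~\ref{as:mono} and~\ref{as:active}. Next, $1-\varphi(y)\le\min\{1,2\|y\|\}\le2\|y\|^\theta$ and $R^\theta\ge\eps^\theta\tau^{\theta-1/2}|\xi|$. The tangential error is therefore at most $2\delta|\xi|\,\|w\|^\theta/R^\theta\le\|w\|^\theta$. Both problems lie in $\cP_L(\theta)$, and their targets satisfy
\begin{equation}\label{eq:gap}
\|\Sigma^{(0)}-\Sigma^{(1)}\|=1-(1+\delta)^{-2}\ge\delta/2 .
\end{equation}

\noindent\textbf{Indistinguishability.}
Let $P_j$ be the law of $(x_0,\dots,x_n)$ under $F_j$. The transitions out of $x_k$ are Gaussian with covariance $\eta_{k+1}^2I$, and their means differ by $\eta_{k+1}(A_1-A_0)(x_k)$. The chain rule gives
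\[
\mathrm{KL}(P_0\,\|\,P_1)=\frac12\sum_{k=0}^{n-1}\E_{P_0}\|(A_1-A_0)(x_k)\|^2\le\frac{\delta^2}2\sum_{k=0}^{n-1}\E_{P_0}\big[\xi_k^2\,\one\{\|w_k\|\le R(\xi_k)\}\big].
\]
For $1\le k<n$ we have $\tau\lesssim\eta_k$. By \eqref{eq:small} and Lemma~\ref{lem:mom}, the $k$th expectation on the right is at most $\eps^m\eta_k^{-m}\E_{P_0}[\xi_k^2(\tau+\xi_k^2)^m]\lesssim\eps^m\eta_k$. Hence, by \eqref{eq:balance},
\[
\mathrm{KL}(P_0\,\|\,P_1)\lesssim\delta^2(1+\eps_n^mn^{1-\alpha})\le2c_0^2 .
\]
For small $c_0$, Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le1/2$. Integrating the triangle inequality against $\min\{dP_0,dP_1\}$, we obtain for every $T$ that
\[
\E_{P_0}\|T-\Sigma^{(0)}\|+\E_{P_1}\|T-\Sigma^{(1)}\|\ge\big(1-\mathrm{TV}(P_0,P_1)\big)\delta/2\ge\delta/4 .
\]

If $2\alpha\theta>1$, then $\rho=(1-\alpha)/2$, and the quadratic construction of \cite{nh} suffices. Take $A_j(x)=x+(j\delta\xi\mathbf e,0)$. The tangential error vanishes, \eqref{eq:gap} holds, and $\mathrm{KL}(P_0\,\|\,P_1)=\frac{\delta^2}2\sum_{k<n}\E_{P_0}\xi_k^2\lesssim c_0^2$. We conclude in the same way.\qed

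\subsection{Upper bound}

Write $\eta=\eta_N$, $\eps=\eps_N$ and $z_k=(1,u_k/\sqrt\eta)\in\R^{1+r}$. Sums run over $N\le k<2N$, where $\eta/2\le\eta_{k+1}\le\eta$. By Lemma~\ref{lem:mom}, each moment of $z_k$ is bounded.

\medskip\noindent\textbf{Selection probabilities.}
We have $I_k=1$ exactly when $\nu^w_{k+1}$ lies in the ball with center $w_k/\eta_{k+1}-s^w(x_k)$ and radius $\eps\eta/\eta_{k+1}\in[\eps,2\eps]$. The density of $\nu_{k+1}$ at $v$ lies between $c\exp(-L\|v\|^2/2)$ and $C\exp(-\|v\|^2/(2L))$. Consequently, for each $K\ge1$ there is $c_K>0$ such that
\begin{equation}\label{eq:select}
\E_k[I_k(1+\|\nu_{k+1}\|^2)]\lesssim\eps^m,\qquad q_k:=\E_kI_k\ge c_K\eps^m\one\{\|w_k\|\le K\eta,\ \|x_k\|\le1\}.
\end{equation}

\noindent\textbf{The design matrix.}
Let $G=\sum I_kz_kz_k^\top$. By Lemmas~\ref{lem:window} and~\ref{lem:excite}, outside an event of probability $O(1/(N\eta))$,
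\[
\textstyle\sum z_kz_k^\top\succeq cNI,\qquad\sum\|x_k\|^4\lesssim N\eta^2,\qquad\sum\|w_k\|\lesssim N\eta .
\]
In that case $\sum\|z_k\|^4\lesssim N$, and the indicator in \eqref{eq:select} vanishes for at most $CN(K^{-1}+\eta^2)$ indices. By Cauchy--Schwarz, these indices contribute at most $CN(K^{-1}+\eta^2)^{1/2}$ to $\sum\|z_k\|^2$. For a large constant $K$ and all large $N$, it follows that $\sum q_kz_kz_k^\top\succeq2c_1N\eps^mI$ for some $c_1>0$.

The sum $\sum(I_k-q_k)z_kz_k^\top$ has martingale increments, so by \eqref{eq:select} its second moment is $O(N\eps^m)$. By Chebyshev's inequality, the event $\mathcal G=\{G\succeq c_1N\eps^mI\}$ satisfies
\[
\PP(\mathcal G^c)\lesssim\frac1{N\eta}+\frac1{N\eps^m}\lesssim\frac1{N\eta\eps^m}\asymp N^{-2\rho}.
\]

\noindent\textbf{The regression error.}
We have $g^u_{k+2}=Hu_k+\nu^u_{k+2}+\tilde e_k$, where $\tilde e_k=e_{k+1}-\eta_{k+1}Hg^u_{k+1}$. On $\mathcal G$ the minimizer in \eqref{eq:est} is unique, and the normal equations give
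\[
\textstyle\big[\,\tilde b,\ \sqrt\eta\,(\tilde H-H)\big]=\Big(\sum I_k(\nu^u_{k+2}+\tilde e_k)z_k^\top\Big)G^{-1}.
\]
Since $I_kz_k$ is $\cF_{k+1}$-measurable, $\E\|\sum I_k\nu^u_{k+2}z_k^\top\|^2\lesssim N\eps^m$. From \eqref{eq:err} and $\|g_{k+1}\|\lesssim1+\|x_k\|+\|\nu_{k+1}\|$ we get
\[
I_k\|\tilde e_k\|\lesssim I_k\big((\eps\eta)^\theta+\|x_k\|^2+\eta(1+\|\nu_{k+1}\|^2)\big).
\]
Conditioning on $\cF_k$ and using \eqref{eq:select} yields $\E[I_k\|\tilde e_k\|\|z_k\|]\lesssim\eps^m((\eps\eta)^\theta+\eta)$. Therefore
\[
\E\big[\|\tilde H-H\|\one_{\mathcal G}\big]\lesssim(N\eta\eps^m)^{-1/2}+\eps^\theta\eta^{\theta-1/2}+\sqrt\eta\lesssim N^{-\rho},
\]
where the last step uses \eqref{eq:balance} and $\rho<\alpha/2$.

Let $\mathcal G'=\mathcal G\cap\{\|\tilde H-H\|\le1/(2L)\}$. By Markov's inequality, its complement has probability $O(N^{-\rho})$. On $\mathcal G'$ we have $\|\tilde H^{-1}\|\le2L$, so $\|\tilde\Sigma_n-\Sigma\|\lesssim\|\tilde H-H\|+\|\tilde S-S\|$. Off $\mathcal G'$, the bound $\|\tilde\Sigma_n\|\le4L^2\|\tilde S\|$ gives $\|\tilde\Sigma_n-\Sigma\|\lesssim1+\|\tilde S-S\|$. Lemma~\ref{lem:excite} gives $\E\|\tilde S-S\|\lesssim(N\eta)^{-1/2}\lesssim N^{-\rho}$. Since $N\asymp n$, the proof is complete.\qed

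\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $(x_k)$ be the trajectory for $f_0=\frac12\|x\|^2+\|w\|$, and let
\[
\Omega_\delta=\{\|w_k\|>\delta\xi_k^2\ \text{ for all }0\le k\le n\}.
\]
On the open set $\{\|w\|>\delta\xi^2\}$, the functions $f_0$ and $f_\delta$ coincide and are smooth. Drive both problems by the same noise. By induction, on $\Omega_\delta$ they produce the same iterates and the same germs, and hence the same value of $T$. Their targets differ by at least $\delta/2$, as in \eqref{eq:gap}. The two risks thus sum to at least $\PP(\Omega_\delta)\delta/2$. It remains to show that $\PP(\Omega_\delta)\ge1/2$ for some $\delta$ of the stated order. The condition at $k=0$ holds for all small $\delta$, because $w_0\ne0$.

Under $f_0$, the tangential recursion is $u_{k+1}=(1-\eta_{k+1})u_k-\eta_{k+1}\nu^u_{k+1}$. So $\xi_k$ is Gaussian with the same law in both items, and $\E\xi_k^{2p}\lesssim\eta_k^p$ by Lemma~\ref{lem:mom}.

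\medskip\noindent\textbf{Item 1.}
By \eqref{eq:small}, $\PP(\Omega_\delta^c)\le\sum_{k=1}^n\E(\delta\xi_k^2/\eta_k)^m\lesssim n\delta^m$. Take $\delta=cn^{-1/m}$ with $c$ small.

\medskip\noindent\textbf{Item 2.}
Now $w_k$ is deterministic. As long as $w_k\ne0$,
\[
\|w_{k+1}\|=\big|(1-\eta_{k+1})\|w_k\|-\eta_{k+1}\big| .
\]
Each of these maps is at most two-to-one, since $\eta_{k+1}<1$. So the sequence hits zero for only countably many values of $\|w_0\|$, and we exclude them. Then $\zeta_k=\|w_k\|/\eta_k$ is positive and satisfies
\[
\zeta_{k+1}=|b_k\zeta_k-1|,\qquad b_k=(1-\eta_{k+1})(1+1/k)^\alpha .
\]
Because $\alpha<1$, for large $k$ we have $0<b_k\le1-\eta_{k+1}/2$ and $|b_{k+1}-b_k|\lesssim k^{-1-\alpha}\lesssim\eta_{k+1}^2$. For such $k$, $\zeta_{k+1}\le\max\{1,\zeta_k-1\}$. Hence from some index on, $\zeta_k\le1$ and $\zeta_{k+1}=1-b_k\zeta_k$. With $\zeta_k^*=1/(1+b_k)$, this reads $\zeta_{k+1}-\zeta_k^*=-b_k(\zeta_k-\zeta_k^*)$, and so
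\[
|\zeta_{k+1}-\zeta^*_{k+1}|\le(1-\eta_{k+1}/2)|\zeta_k-\zeta_k^*|+C\eta_{k+1}^2 .
\]
Lemma~\ref{lem:chung} gives $\zeta_k\to1/2$. Therefore $\|w_k\|\ge c_2\eta_k$ for all $k\ge1$ and some $c_2>0$. The Gaussian tail bound now yields
\[
\PP(\Omega_\delta^c)\le\sum_{k=1}^n\PP(\xi_k^2\ge c_2\eta_k/\delta)\le2n\exp(-c_3/\delta)
\]
for some $c_3>0$. Take $\delta=c_3/\log(4n)$.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

The recursion gives $Hu_k=(u_k-u_{k+1})/\eta_{k+1}-\nu^u_{k+1}-e_k$. For $1\le t\le i$, summing yields
\begin{equation}\label{eq:abel}
H\sum_{k=t}^iu_k=-\sum_{k=t}^i\nu^u_{k+1}-\sum_{k=t}^ie_k+B_{t,i},\qquad\|B_{t,i}\|_{L^2}\lesssim i^{\alpha/2}.
\end{equation}
Indeed, summation by parts gives $B_{t,i}=u_t/\eta_{t+1}-u_{i+1}/\eta_{i+1}+\sum_{k=t+1}^iu_k(\eta_{k+1}^{-1}-\eta_k^{-1})$, and $\|u_k\|_{L^2}\lesssim k^{-\alpha/2}$. Put $\ell=n^{1-1/\beta}$. We will use $l_i\lesssim i^{1-1/\beta}$, $\sum_{i\le n}l_i\asymp n\ell$, and $\alpha<1-1/\beta$.

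\subsection{Proof of Item 1}

Fix $\lambda\in(0,\alpha\theta)$. By \eqref{eq:err} and Lemma~\ref{lem:mom} with $p$ large, $\|e_k\|_{L^2}+\|w_k\|_{L^2}\lesssim k^{-\lambda}$. The vectors $\omega_k=(-H^{-1}\nu^u_{k+1},0)$ are i.i.d.\ $N(0,\Sigma)$. The average of $k^{-\lambda}$ over $t\le k\le i$ is $O(i^{-\lambda})$, so \eqref{eq:abel} gives
\begin{equation}\label{eq:approx}
\Big\|\sum_{k=t}^i(x_k-\omega_k)\Big\|_{L^2}\lesssim i^{\alpha/2}+(i-t+1)\,i^{-\lambda}.
\end{equation}
If $2\alpha\theta>1$, take $\lambda>1/2$, $t=1$ and $i=n$. The right side is $o(\sqrt n)$, which proves \eqref{eq:clt}.

Now let $\lambda$ be as in \eqref{eq:bmrate}, and let $\Delta_n\to0$ denote the right side of \eqref{eq:bmrate}. Put $W_i=\sum_{k=t_i}^i\omega_k$. By \eqref{eq:approx}, $\|\bar x_n\|_{L^2}\lesssim n^{-1/2}+n^{-\lambda}$. Since $\lambda<1-1/\beta$, for all $i\le n$ we obtain
\[
\|V_i-W_i\|_{L^2}\lesssim n^{\alpha/2}+\ell n^{-\lambda}+\ell n^{-1/2}=\sqrt\ell\,\Delta_n .
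\]
As $\|W_i\|_{L^4}\lesssim\sqrt\ell$, Cauchy--Schwarz gives $\E\|V_iV_i^\top-W_iW_i^\top\|\lesssim\ell\Delta_n$. So replacing $V_i$ by $W_i$ in \eqref{eq:bm} costs $O(\Delta_n)$ in expectation. The sum $\sum_{i\le n}(W_iW_i^\top-l_i\Sigma)$ splits into $O(n/\ell)$ independent centered blocks, each with $L^2$ norm $O(\ell^2)$. After division by $\sum l_i$, its $L^2$ norm is $O(\sqrt{\ell/n})=O(n^{-1/(2\beta)})$. This proves \eqref{eq:bmrate}.\qed

\subsection{Proof of Item 2}

Write $q=\theta+1/2\in(1,3/2]$, $\sigma=\sqrt{|w|+w^2}$ and $\psi(y)=y/\sqrt{1+y^2}$. Let $\chi(u,w)=|w|^q\psi(u/\sigma)$, with $\chi(u,0)=0$. The function \eqref{eq:fixed} is $f=\frac12\|x\|^2+|w|+|w|^q+\kappa\chi$.

\begin{lemma}\label{lem:fixed}
For small $\kappa>0$, the function $f-|w|$ is $C^1$ and $\frac12$-strongly convex. With $\Gamma=I$ and any measurable selection, $\partial f$ defines a problem in $\cP_L(\theta)$ with $H=1$.
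\end{lemma}
\begin{proof}
The function $\chi$ is even in $w$, so let $w>0$. We have $\sigma^2\ge\max\{w,w^q\}$, $|\sigma'|\le\sigma/w$ and $|\sigma''|=1/(4\sigma^3)\le\sigma/w^2$. Thus $y=u/\sigma$ satisfies $|\partial_wy|\le|y|/w$ and $|\partial_w^2y|\le3|y|/w^2$. The functions $\psi$, $(1+|y|)\psi'$ and $(1+y^2)\psi''$ are bounded. Hence, for an absolute constant $C_1\ge1$,
\begin{gather}
0\le\chi_u=w^q\psi'(y)/\sigma\le w^\theta,\qquad|\chi_w|\le C_1w^{q-1},\label{eq:chi}\\
|\chi_{uu}|\le\frac{C_1w^q}{\sigma^2}\le C_1,\qquad|\chi_{uw}|\le\frac{C_1w^{q-1}}{\sigma}\le C_1w^{q/2-1},\qquad|\chi_{ww}|\le C_1w^{q-2}.\notag
\end{gather}
The first line and $|\chi|\le|w|^q$ show that $\chi$ is $C^1$ on $\R^2$, with zero gradient on $\cM$. The second line gives $\nabla^2\chi\succeq-2C_1\diag(1,|w|^{q-2})$ off $\cM$.

Take $\kappa\le(q-1)/(2C_1)$. Then the $C^1$ function $u^2/4+|w|^q+\kappa\chi$ has a positive semidefinite Hessian off $\cM$. Every line other than $\cM$ meets $\cM$ at most once, so this function is convex on such a line. On $\cM$ it equals $u^2/4$. It is therefore convex, which proves the first claim. Finally, \eqref{eq:chi} shows that subgradients of $f$ have norm at most $4(1+\|x\|)$, that $\partial f(u,0)=\{u\}\times[-1,1]$, and that the tangential error $\kappa\chi_u$ is at most $|w|^\theta$.
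\end{proof}

In particular, $e_k=\kappa\chi_u(x_k)$ is nonnegative. The next lemma gives its size.

\begin{lemma}\label{lem:bias}
Fix $\Lambda\ge2$. Let $2N\le N'\le\Lambda N$, and let $(\pi_k)_{N\le k<N'}$ be deterministic weights with $0\le\pi_k\le\Lambda/N$ and $\sum\pi_k=1$. With probability tending to one as $N\to\infty$,
\[
\textstyle cN^{-\alpha\theta}\le\sum\pi_ke_k\le CN^{-\alpha\theta}.
\]
\end{lemma}
\begin{proof}
Put $\eta=\eta_N$ and work on the event of Lemma~\ref{lem:window}. Jensen's inequality gives $\sum\pi_ke_k\le(\sum\pi_k|w_k|)^\theta\lesssim\eta^\theta$.

For the lower bound, fix $K\ge1$. On the same event, the indices with $|u_k|>K\sqrt\eta$ or $|w_k|>K\eta$ have total weight $O(1/K)$. By \eqref{eq:small}, $\PP(|w_k|<\eta/K\mid\cF_{k-1})\le\Lambda/K$. The weighted sum of the corresponding conditionally centered indicators has variance at most $\sum\pi_k^2\le\Lambda/N$. So the indices with $|w_k|<\eta/K$ have total weight at most $\Lambda/K+o_P(1)$. For a large constant $K$, with probability tending to one, at least half of the weight is therefore carried by indices with
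\[
|u_k|\le K\sqrt\eta,\qquad\eta/K\le|w_k|\le K\eta .
\]
At such an index, $\sigma\asymp\sqrt\eta$ and $|u_k|/\sigma\lesssim1$. By \eqref{eq:chi}, $e_k\gtrsim\eta^{q-1/2}=\eta^\theta$.
\end{proof}

\noindent\textbf{Failure of asymptotic normality.}
By \eqref{eq:abel},
\[
\textstyle\sqrt n\,\bar u_n=Z_n-n^{-1/2}\sum_{k=1}^ne_k+o_P(1),\qquad Z_n\sim N(0,1).
\]
Apply Lemma~\ref{lem:bias} with $N=\lfloor n/2\rfloor$, $N'=2N$ and uniform weights. Since all $e_k\ge0$, we get $n^{-1/2}\sum_{k\le n}e_k\ge cn^{1/2-\alpha\theta}$ with probability tending to one. If $2\alpha\theta<1$, then $\sqrt n\,\bar u_n\to-\infty$ in probability. If $2\alpha\theta=1$, then $\liminf_n\PP(\bar u_n\le0)\ge\PP(Z_1\le c/2)>1/2$, which contradicts \eqref{eq:clt}.

\medskip\noindent\textbf{Divergence of batch means.}
Assume $2\alpha\theta<1-1/\beta$. For large $j$, define
\[
J_j=\{a_j,\dots,a_{2j}-1\},\qquad T_j=\sum_{i\in J_j}l_i\asymp j^{2\beta-1},\qquad U_j=\frac1{T_j}\sum_{i\in J_j}\sum_{k=t_i}^iu_k=\sum_{k\in J_j}\pi_ku_k .
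\]
Here $\pi_k=(a_{h+1}-k)/T_j$ for $k\in[a_h,a_{h+1})$. These weights sum to one and are $O(1/a_j)$, and $a_{2j}/a_j\to2^\beta>2$. So Lemma~\ref{lem:bias} applies with $N=a_j$, $N'=a_{2j}$ and $\Lambda$ independent of $j$. Using \eqref{eq:abel} on each inner sum gives
\[
\Big\|U_j+\sum_{k\in J_j}\pi_ke_k\Big\|_{L^2}\lesssim\frac{j^\beta\,(j^{(\beta-1)/2}+j^{\alpha\beta/2})}{j^{2\beta-1}}\lesssim j^{-(\beta-1)/2}=o(j^{-\alpha\beta\theta}).
\]
Hence there are $c_4,C_4>0$ such that $c_4j^{-\alpha\beta\theta}\le-U_j\le C_4j^{-\alpha\beta\theta}$ with probability tending to one.

Let $j$ be the largest integer with $a_{2j}\le n$, so that $j^\beta\asymp n$. Let $j'=\lfloor j/D\rfloor$, where the constant $D\ge1$ satisfies $c_4D^{\alpha\beta\theta}\ge2C_4$. With probability tending to one, $U_j-U_{j'}\ge C_4j^{-\alpha\beta\theta}$. Whatever the value of $\bar u_n$, some $h\in\{j,j'\}$ then has $|U_h-\bar u_n|\gtrsim n^{-\alpha\theta}$. Note that $\sum_{i\in J_h}V_i^u=T_h(U_h-\bar u_n)$, $T_h\asymp n\ell$ and $|J_h|\le n$. By Cauchy--Schwarz,
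\[
(\hat\Sigma_n)_{11}\ge\frac{T_h^2(U_h-\bar u_n)^2}{|J_h|\sum_{i\le n}l_i}\gtrsim\ell\,n^{-2\alpha\theta}=n^{1-1/\beta-2\alpha\theta}.
\]
This completes the proof.\qed

\section{Technical lemmas}

All bounds in this section are uniform over $\cP_L(\theta)$, and $x^\star=0$.

\begin{lemma}[Chung \cite{chung}]\label{lem:chung}
Let $c,C,q>0$, and let $\eta_k=\eta_1k^{-\alpha}$ with $0<\alpha<1$. Suppose a nonnegative sequence satisfies $b_{k+1}\le(1-c\eta_{k+1})b_k+C\eta_{k+1}^{1+q}$ for $k\ge k_0\ge1$. Then $b_k\le C'\eta_k^q$ for $k\ge k_0$, where $C'$ depends only on $c,C,q,\alpha,\eta_1,k_0$ and an upper bound on $b_{k_0}$.
\end{lemma}

The second bound below extends the argument of \cite[Lemma F.2]{src}, which treats $p=1,2$.

\begin{lemma}\label{lem:mom}
For each integer $p\ge1$ and all $k\ge1$, we have $\E\|x_k\|^{2p}\lesssim\eta_k^p$ and $\E\|w_k\|^{2p}\lesssim\eta_k^{2p-1}$.
\end{lemma}
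\begin{proof}
Write $\eta=\eta_{k+1}$. We use $\E_k\|g_{k+1}\|^{j}\lesssim1+\|x_k\|^{j}$ and the Taylor bound
\[
\|a+b\|^{2p}\le\|a\|^{2p}+2p\|a\|^{2p-2}\ip{a,b}+C(\|a\|^{2p-2}\|b\|^2+\|b\|^{2p}).
\]
Apply it with $a=x_k$ and $b=-\eta g_{k+1}$, and use \eqref{eq:aim1}. Young's inequality gives $C\eta^2\|x_k\|^{2p-2}\le\frac{\eta}{2L}\|x_k\|^{2p}+C'\eta^{p+1}$. So, for $k$ larger than a constant,
\begin{equation}\label{eq:drift}
\E_k\|x_{k+1}\|^{2p}\le\|x_k\|^{2p}-\frac\eta L\|x_k\|^{2p-2}\big(\|x_k\|^2+\|w_k\|\big)+C\eta^{p+1}.
\end{equation}
The earlier moments are bounded by linear growth. Lemma~\ref{lem:chung} gives the first claim.

Next apply the Taylor bound with $a=w_k$ and $b=-\eta g^w_{k+1}$. Use \eqref{eq:aim2} when $\|x_k\|\le1$, and linear growth otherwise. This gives
\[
\E_k\|w_{k+1}\|^{2p}\le\Big(1-\frac\eta L\Big)\|w_k\|^{2p}+\eta\|w_k\|^{2p-2}\Big(C\eta-\frac{\|w_k\|}L\Big)+C\eta^{2p}+C\|x_k\|^{4p}.
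\]
The second term is positive only if $\|w_k\|\le CL\eta$, so it is at most $C'\eta^{2p}$. The last term has expectation $O(\eta^{2p})$ by the first claim. Lemma~\ref{lem:chung} gives the second claim.
\end{proof}

\begin{lemma}\label{lem:window}
Fix $\Lambda\ge2$. Let $N$ be large, $2N\le N'\le\Lambda N$ and $\eta=\eta_N$. With probability at least $1-C/(N\eta)$,
\[
\sum_{k=N}^{N'-1}\big(\|x_k\|^2+\|w_k\|\big)\lesssim N\eta\qquad\text{and}\qquad\sum_{k=N}^{N'-1}\|x_k\|^4\lesssim N\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $p\in\{1,2\}$ and $D_k=\|x_{k+1}\|^{2p}-\E_k\|x_{k+1}\|^{2p}$. By Lemma~\ref{lem:mom} and Cauchy--Schwarz,
\[
\E D_k^2\le\E\big(\|x_{k+1}\|^{2p}-\|x_k\|^{2p}\big)^2\lesssim\eta^2\,\E\big[\|g_{k+1}\|^2(\|x_k\|+\|x_{k+1}\|)^{4p-2}\big]\lesssim\eta^{2p+1}.
\]
Summing \eqref{eq:drift} over the window gives
\[
\textstyle\eta\sum\|x_k\|^{2p-2}(\|x_k\|^2+\|w_k\|)\lesssim N\eta^{p+1}+\|x_N\|^{2p}+|\sum D_k| .
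\]
By the Markov and Chebyshev inequalities, each of the last two terms exceeds $N\eta^{p+1}$ with probability $O(1/(N\eta))$.
\end{proof}

\begin{lemma}\label{lem:excite}
Let $N$ be large, $\eta=\eta_N$ and $z_k=(1,u_k/\sqrt\eta)$. Then $\E\|\tilde S-S\|^2\lesssim1/(N\eta)$. Moreover, $\sum_{k=N}^{2N-1}z_kz_k^\top\succeq cNI$ with probability at least $1-C/(N\eta)$.
\end{lemma}
\begin{proof}
The difference $\tilde S-S$ equals $N^{-1}\sum s^u(x_k)s^u(x_k)^\top$ plus an average of $N$ martingale differences with bounded second moments. By \eqref{eq:err} and Lemma~\ref{lem:mom}, $\E\|s^u(x_k)\|^4\lesssim\eta$. Hence $\E\|\tilde S-S\|^2\lesssim\eta+1/N\lesssim1/(N\eta)$, where we used $\alpha>1/2$.

Outside an event of probability $O(1/(N\eta))$, we therefore have $\tilde S\succeq I/(2L)$, and the bounds of Lemma~\ref{lem:window} hold. By \eqref{eq:err}, we then also have $\sum\|s^u(x_k)\|^2\lesssim N\eta$. Take any unit vector $(b,a)\in\R\times\R^r$, and set
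\[
y_k=\ip{(b,a),z_k},\qquad Y^2=\frac1N\sum_{k=N}^{2N-1}y_k^2,\qquad d_k=y_k-y_{k+1}=\frac{\eta_{k+1}}{\sqrt\eta}\ip{a,g^u_{k+1}},
\]
with $Y\ge0$. Expanding $y_{k+1}^2=(y_k-d_k)^2$ and summing gives
\[
\textstyle\sum d_k^2=y_{2N}^2-y_N^2+2\sum y_kd_k .
\]
The left side is at least $N\eta\|a\|^2/(8L)$. On the right, split $g^u_{k+1}=s^u(x_k)+\nu^u_{k+1}$ and apply Cauchy--Schwarz to the first part. The right side is then at most $CN\eta Y+Z$, where
\[
\textstyle Z=\|z_{2N}\|^2+2\eta^{-1/2}\big\|\sum\eta_{k+1}z_k(\nu^u_{k+1})^\top\big\|,\qquad\E Z^2\lesssim N\eta .
\]
Thus $\|a\|^2\lesssim Y+Z/(N\eta)$. The triangle inequality and $\sum\|u_k\|^2\lesssim N\eta$ give $|b|\lesssim Y+\|a\|$. Consequently, for a constant $C_2$,
\[
1=b^2+\|a\|^2\le C_2\big(Y+Y^2+Z/(N\eta)\big).
\]
The variable $Z$ does not depend on $(b,a)$, and $Z\le N\eta/(2C_2)$ outside an event of probability $O(1/(N\eta))$. On the remaining event, $Y$ is bounded below by a positive constant for all unit vectors $(b,a)$ simultaneously.
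\end{proof}

\end{document}
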